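# A SHORT PROOF OF CLOSEDNESS THEOREMS FOR GENERAL VECTOR ALPHA OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We reconsider the closedness theorems of Su and Hang for an upper $C$-continuous mapping with nonempty compact values on a closed set, where $C$ is a convex cone. First, one short argument shows that the following solution sets are closed: the ideal one if $C$ is closed; the Pareto one if $C$ is closed and an ideal solution exists; the weak one if $C$ has interior points and is not the whole space; and the proper one if $C\setminus(-C)$ is open and $C$ is not the whole space. Second, we show that their remaining theorem, on Pareto solutions when no ideal solution is assumed, is false. For a closed convex cone $C$, it holds precisely when $C$ is a subspace or $C\cup(-C)$ is the whole space.

**KEYWORDS:** Set-valued optimization; Closedness of solution sets; Upper $C$-continuity; Domination sets.

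**AMS Subject Classification:** 90C29, 49J53.

## 1. Introduction

Whether limits of solutions are again solutions is a basic question about a vector optimization problem, and the answer depends on the notion of efficiency (see Luc [7] for the classical theory). Luo [8] studied the stability of weakly efficient solution sets for set-valued objectives; Uderzo [10] proved closedness of the ideal solution set for single-valued $C$-lower semicontinuous objectives with values in a Banach space; Gong and Yang [4] gave sufficient conditions for closedness of efficient solution sets; Zaslavski [12] showed that, in a certain class of problems, those with a nonclosed set of minimal values are dense.

Su and Hang [9] considered the ideal, Pareto, weak and proper solutions of set-valued problems in Hausdorff locally convex spaces. Theirs is the first of six independent articles in its journal issue, and the only one that concerns us. Its main result, closedness of these solution sets, is stated in [9, Theorems 3.1–3.5 and Proposition 3.5]. However, the proofs there rely on an invalid step, and [9, Theorem 3.2] is false.

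Our purpose is to prove all the other statements by a single argument, under the same or weaker hypotheses. We make explicit that the objective has nonempty values, which [9] uses tacitly. The idea is that $x$ fails to be a solution exactly when $F(x)$ lies in a set $F(D)+\Omega$, and that in the relevant cases this set is open and stable under addition of the cone.

Section 2 fixes the notation and identifies the sets $\Omega$. Section 3 proves the closedness theorems, determines the cones for which [9, Theorem 3.2] is valid, and compares the proof with earlier ones. Section 4 summarizes the results.

## 2. Preliminaries

The following assumptions are in force throughout. The set $D$ is a nonempty closed subset of a topological space $X$. The space $Y$ is a real topological vector space, and $C\subset Y$ is a convex cone (cones contain $0$). The mapping $F:D\rightrightarrows Y$ has nonempty compact values. We write $l(C)=C\cap(-C)$ and $F(D)=\bigcup_{x\in D}F(x)$.

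**Definition 2.1.** ([7, 9]) Let $y\in A\subset Y$. We write

(i) $y\in IMin(A|C)$ if $a-y\in C$ for all $a\in A$;

(ii) $y\in PMin(A|C)$ if $y-a\notin C\setminus l(C)$ for all $a\in A$;

(iii) $y\in PrMin(A|C)$ if $y\in PMin(A|K)$ for some convex cone $K\neq Y$ with $C\setminus l(C)\subset\operatorname{int}K$;

(iv) $y\in WMin(A|C)$, when $\operatorname{int}C\ne\emptyset$, if $y\in PMin(A|\operatorname{int}C\cup\{0\})$.

For $\alpha\in\{I,P,Pr,W\}$, the solution sets of the primal and dual problems are
$$\alpha S_{\min}(D,F,C)=\{x\in D: F(x)\cap\alpha Min(F(D)|C)\ne\emptyset\},$$
$$\alpha S_{\max}(D,F,C)=\alpha S_{\min}(D,F,-C).$$
We omit the arguments $(D,F,C)$ when they are clear.

**Definition 2.2.** ([9]) $F$ is *upper $C$-continuous* if, for every $\bar x\in D$ and every neighborhood $V$ of $0$ in $Y$, some neighborhood $U$ of $\bar x$ satisfies
$$F(x)\subset F(\bar x)+V+C\qquad\forall x\in U\cap D.$$

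Every convex cone $K\ne Y$ satisfies
$$\operatorname{int}K+K\subset\operatorname{int}K,\qquad \operatorname{int}K\cap(-K)=\emptyset. \tag{2.1}$$
Indeed, $\operatorname{int}K+K$ is an open subset of $K$. A point of $\operatorname{int}K\cap(-K)$ would therefore give $0\in\operatorname{int}K$, and hence $K=Y$.

For $\Omega\subset Y$, put
$$S(\Omega)=\{x\in D: F(x)\not\subset F(D)+\Omega\}.$$

**Proposition 2.3.** *Let*
$$\Omega_I=Y\setminus(-C),\qquad \Omega_P=C\setminus l(C),\qquad \Omega_W=\operatorname{int}C,$$
*where in the last case $\operatorname{int}C\neq\emptyset$ and $C\ne Y$. For $\alpha\in\{I,P,W\}$ we have $\alpha S_{\min}=S(\Omega_\alpha)$ and $\Omega_\alpha+C\subset\Omega_\alpha$.*

*Proof.* Definition 2.1 says that $\alpha Min(A|C)=A\setminus(A+\Omega_\alpha)$. For $\alpha=W$, this uses that the cone $K=\operatorname{int}C\cup\{0\}$ has $K\setminus l(K)=\operatorname{int}C$, by (2.1) applied to $C$. Taking $A=F(D)$ gives the equality.

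If $c\in C$ and $\omega+c\in-C$, then $\omega\in-C$. This is the inclusion for $\Omega_I$. It passes to $\Omega_P=C\cap\Omega_I$, and for $\Omega_W$ it is (2.1). □

## 3. Closedness of the primal and dual solution sets

**Theorem 3.1.** *Let $F$ be upper $C$-continuous, and let $\Omega\subset Y$ be open with $\Omega+C\subset\Omega$. Then $S(\Omega)$ is closed.*

*Proof.* The set $G=F(D)+\Omega$ is open, and $G+C\subset G$. Let $\bar x\in D\setminus S(\Omega)$, so that $F(\bar x)\subset G$. Since $F(\bar x)$ is compact, there is a neighborhood $V$ of $0$ with $F(\bar x)+V\subset G$. (Apply the tube lemma to the open set $\{(y,v):y+v\in G\}\supset F(\bar x)\times\{0\}$.) For all $x\in D$ near $\bar x$,
$$F(x)\subset F(\bar x)+V+C\subset G+C\subset G.$$
Thus $D\setminus S(\Omega)$ is open in the closed set $D$. □

The closedness theorems now follow by choosing $\Omega$.

**Theorem 3.2.** *Let $F$ be upper $C$-continuous, with nonempty compact values on the closed set $D$.*

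(i) *If $C$ is closed, then $IS_{\min}$ is closed.*

(ii) *If $C$ is closed and $IS_{\min}\neq\emptyset$, then $PS_{\min}$ is closed.*

(iii) *If $\operatorname{int}C\ne\emptyset$ and $C\neq Y$, then $WS_{\min}$ is closed.*

(iv) *If $C\setminus l(C)$ is open and $C\ne Y$, then $PrS_{\min}=PS_{\min}$, and this set is closed.*

*If $F$ is instead upper $(-C)$-continuous, the same statements hold with $\max$ in place of $\min$.*

*Proof.* By Proposition 2.3 and Theorem 3.1, $\alpha S_{\min}$ is closed whenever $\Omega_\alpha$ is open. This proves (i), (iii) and the closedness of $PS_{\min}$ in (iv). Put $A=F(D)$.

For (ii), fix $m\in IMin(A|C)$. Ideal points are Pareto points, since $\Omega_P\subset\Omega_I$. Conversely, if $y\in PMin(A|C)$, then $y-m\in C$ forces $y-m\in l(C)$, so $A\subset m+C=y+C$. Hence $PS_{\min}=IS_{\min}$, and (i) applies.

For the equality in (iv), the cone $K=C$ is admissible in Definition 2.1(iii), so $PMin(A|C)\subset PrMin(A|C)$. Conversely, every admissible $K$ satisfies $C\setminus l(C)\subset\operatorname{int}K\subset K\setminus l(K)$ by (2.1), so $PMin(A|K)\subset PMin(A|C)$.

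Replacing $C$ by $-C$ gives the dual statements. □

Part (i) and its dual give [9, Theorem 3.1 and Proposition 3.5]. Parts (ii), (iii) and (iv), with their duals, give [9, Theorems 3.3, 3.4 and 3.5], respectively. Local convexity, the Hausdorff property and the linear structure of $X$ are not needed. Parts (iii) and (iv) do not need $C$ to be closed, and (iv) does not need an ideal solution.

The remaining statement, [9, Theorem 3.2], asserts that $PS_{\min}$ and $PS_{\max}$ are closed whenever $C$ is closed and $F$ is upper $l(C)$-continuous. The next result shows that Theorem 3.1 already covers every cone for which this is true.

**Theorem 3.3.** *For a closed convex cone $C\subset Y$, the following are equivalent.*

(a) *$C=-C$ or $C\cup(-C)=Y$.*

(b) *$C\setminus l(C)$ is open.*

(c) *$PS_{\min}(D,F,C)$ is closed for all $X,D,F$ as in Section 2 with $F$ upper $l(C)$-continuous.*

*If these conditions fail, then (c) fails already for a continuous single-valued mapping on $[-1,1]\subset\mathbb R$. The same holds for $PS_{\max}$.*

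*Proof.* (a)⇒(b). The set $C\setminus l(C)$ is either empty or equal to $Y\setminus(-C)$.

(b)⇒(c). Since $l(C)\subset C$, the mapping $F$ is upper $C$-continuous. Apply Theorem 3.1 to $\Omega_P$.

(c)⇒(a). Suppose that (a) fails, and choose $c\in C\setminus(-C)$ and $d\notin C\cup(-C)$. The set $\{t\ge0:c+td\in C\}$ is closed and contains $0$. It is bounded, since otherwise $d$ would be a limit of points $t^{-1}c+d\in C$. Let $t_0$ be its maximum and put $b=c+t_0d$. Then
$$b\in C,\qquad b+sd\notin C\quad\forall s>0. \tag{3.1}$$
Moreover $b\notin-C$. Otherwise $-t_0d=c-b\in C$, which forces $t_0=0$ and then $c=b\in-C$.

Let $D=[-1,1]$ and $F(s)=\{f(s)\}$, where
$$f(s)=\begin{cases}(1+s)b,&-1\le s\le0,\\ b+sd,&0\le s\le1.\end{cases}$$
As $f$ is continuous, $F$ is upper $l(C)$-continuous. We have $f(0)-f(-1)=b\in\Omega_P$, so $0\notin PS_{\min}$.

Now let $s\in(0,1]$ and $r\in D$. If $r\le0$, then $f(r)\in C$, so $f(s)-f(r)\notin C$ by (3.1). If $r\ge0$, then $f(s)-f(r)=(s-r)d$ is zero or lies outside $C$. In both cases $f(s)-f(r)\notin\Omega_P$. Hence $(0,1]\subset PS_{\min}$, and this set is not closed.

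Condition (a) is unchanged when $C$ is replaced by $-C$, which gives the statement for $PS_{\max}$. □

**Example 3.4.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $D=[-1,1]$ and
$$F(s)=\{(1+s,\,-\max\{s,0\})\}.$$
This is the preceding construction with $b=(1,0)$ and $d=(1,-1)$. All hypotheses of [9, Theorem 3.2] hold, but $PS_{\min}=\{-1\}\cup(0,1]$. That Pareto sets can fail to be closed is itself well known; see, for instance, [12].

**Remark 3.5.** In [9], upper $C$-continuity is defined only at points of $\operatorname{dom}F=\{x\in D:F(x)\neq\emptyset\}$, but it is applied at a limit point known only to lie in $D$. Nonempty values are thus implicit there. Empty values can be allowed in our results if $\operatorname{dom}F$ is closed, by replacing $D$ with $\operatorname{dom}F$. Some such condition is necessary. For $Y=\mathbb R$, $C=\mathbb R_+$ and $D=[0,1]$, take $F(0)=\emptyset$ and $F(x)=\{0\}$ for $x>0$. All four solution sets then equal $(0,1]$.

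We end the section with a comparison with earlier work.

**Remark 3.6.** The ideal, Pareto and weak cases are treated in [9] by three separate arguments, each with a convergent sequence and two nested contradictions. All three rely on the passage from (3.5) to (3.6) of that paper. There the neighborhood $V$ is removed from an inclusion $F(U_\alpha\cap\operatorname{dom}F)\subset F(\bar x)+V+C$, although $U_\alpha$ and the admissible indices $\alpha$ depend on $V$. Upper $C$-continuity does not permit this, as $F(x)=\{x\}$ on $\mathbb R$ with $C=\mathbb R_+$ shows. Theorem 3.1 uses a single $V$ and never has to remove it.

Among valid arguments for the ideal case, that of Uderzo [10, Lemma 1 and the proof of Theorem 1] introduces an excess function and proves it lower semicontinuous. It needs a norm and concerns single-valued objectives. One can also show that $F+C$ has closed values and apply the closedness result of Heyde and Schrage [6, Proposition 3.19] at an ideal value. These routes handle the ideal case separately. Choosing $\Omega_I=Y\setminus(-C)$ removes the auxiliary function or mapping and gives the ideal and weak cases the same proof.

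The ingredients of that proof are not new. Describing efficiency by a domination set goes back to Yu [11], and Flores-Bazán and Hernández [3] use a general set to unify several solution concepts. The condition $\Omega+C\subset\Omega$ is the free disposal property of Debreu [2]. The topological step is the standard passage, for compact values, from Hausdorff-type upper continuity to upper continuity defined by open sets; see Berge [1] and Göpfert, Riahi, Tammer and Zălinescu [5, Section 2.5]. For the weak case alone, the argument should be regarded as folklore (compare [7]), and we do not claim to shorten it. The simplification is that this one step suffices for all the valid closedness statements of [9].

## 4. Conclusion

For mappings with nonempty compact values, [9, Theorems 3.1, 3.3, 3.4, 3.5 and Proposition 3.5] follow from one fact: under the hypotheses of Theorem 3.1 above, the condition $F(x)\subset F(D)+\Omega$ is open in $x\in D$. The remaining statement, [9, Theorem 3.2], is false as written. It holds for a closed convex cone exactly when the cone is a subspace or induces a total preorder, and in those cases it follows from the same fact.
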